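# A short geometric proof of the limiting distribution of the ICAR Gibbs sampler with centering on the fly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira (2019) showed that, for an intrinsic conditional autoregressive model with a connected neighborhood graph and precision matrix $\tau\mathbf H$, the one-at-a-time Gibbs sampler with centering on the fly has limiting distribution $N(\mathbf 0,\tau^{-1}\mathbf H^+)$. We give a short, self-contained proof that is valid for every starting vector. In the inner product that the precision matrix induces on the sum-zero subspace, this distribution is the standard Gaussian, and each update replaces one coordinate with a fresh standard normal variable. Both invariance and convergence can be read off from this description.

*Key words and phrases.* Coupling, Gibbs sampler, ICAR models, orthogonal projections.

## 1 Introduction

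Spatial random effects are often given an intrinsic conditional autoregressive (ICAR) prior (Besag, York and Mollié, 1991, Besag and Kooperberg, 1995). This prior is improper, because its precision matrix $\tau\mathbf H$ annihilates constant vectors. A common remedy, called centering on the fly, is to subtract the average of the random effects after every sweep of the Gibbs sampler. Ferreira (2019, Theorem 4.1) showed that, when the neighborhood graph is connected, the centered sampler for this prior converges to $N(\mathbf 0,\tau^{-1}\mathbf H^+)$, where $\mathbf H^+$ is the Moore–Penrose inverse of $\mathbf H$. The limit is the sum-zero constrained ICAR distribution of Keefe, Ferreira and Franck (2018).

Ferreira's proof, the only one of this theorem known to us, writes a sweep as a vector autoregression and appeals to the limit theory of such processes. It then verifies a matrix equation for the limiting covariance with the help of two auxiliary facts and seven lemmas. Convergence rests on the eigenvalues of the autoregression matrix having modulus less than one, which is stated there without proof. The related theory of Gaussian Gibbs samplers as Gauss–Seidel iterations (Roberts and Sahu, 1997, Fox and Parker, 2017) assumes a positive definite precision matrix and draws on convergence results for that iteration.

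Here we follow the centered state through a single update rather than a whole sweep. This removes the autoregression, the covariance equation and the eigenvalue condition. The proof needs no auxiliary lemma and no convergence theorem for Markov chains, time series or linear solvers.

The ingredients have earlier sources. The use of projections to study Gaussian Gibbs samplers goes back at least to Amit (1991) and Amit and Grenander (1991). The closest formulation to ours is that of Bou-Rabee, Eberle and Oberdörster (2024, Equations (8) and (9)). For a nonsingular Gaussian target and randomly chosen directions, they describe an update as the replacement of one standardized coordinate, and they couple two chains through common noise. The contraction of a cycle of projections is the classical principle behind the method of Kaczmarz (1937); see also Halperin (1962). The idea that a sampler with an improper target can have a well-behaved lower-dimensional part appears in Besag et al. (1995) and Gelfand and Sahu (1999), and for continuous-time lattice dynamics in Ferrari and Niederhauser (2006). Our contribution is to observe that the centered ICAR sampler is exactly such a coordinate-replacement scheme on the sum-zero subspace, and to deduce Ferreira's theorem from that. No result of these papers is assumed.

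Section 2 fixes the model. Section 3 states the algorithm and derives the one identity that we need. Section 4 states and proves the theorem, and Section 5 discusses some consequences of the proof.

## 2 Intrinsic conditional autoregressive model

Take $n\ge2$ subregions with weights $g_{ij}=g_{ji}\ge0$ for $i\ne j$. Call $i$ and $j$ neighbors when $g_{ij}>0$, and assume that the resulting graph is connected. In particular, $h_i=\sum_{j\ne i}g_{ij}>0$. Let $\mathbf H$ have diagonal entries $h_i$ and off-diagonal entries $-g_{ij}$. For $\tau>0$, the ICAR model has the improper density $p(\mathbf x)\propto\exp(-\tau\mathbf x'\mathbf H\mathbf x/2)$, where

$$
\mathbf x'\mathbf H\mathbf x=\sum_{i<j}g_{ij}(x_i-x_j)^2. \tag{1}
$$

Let $W=\{\mathbf x\in\mathbb R^n:\mathbf 1'\mathbf x=0\}$ be the sum-zero subspace, and let $\mathbf P=\mathbf I-n^{-1}\mathbf 1\mathbf 1'$ be the centering matrix, whose range is $W$. Since $\mathbf H$ is symmetric and $\mathbf H\mathbf 1=\mathbf 0$, we have $\mathbf P\mathbf H\mathbf P=\mathbf H$. By connectedness, the sum in Equation (1) vanishes only for constant vectors. Hence

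$$
\langle\mathbf a,\mathbf b\rangle=\tau\,\mathbf a'\mathbf H\mathbf b \tag{2}
$$

is an inner product on $W$. In Sections 3 and 4, the length $\|\cdot\|$ and orthogonality always refer to this inner product.

## 3 One-at-a-time Gibbs sampler with centering

We write Algorithm 3.1 of Ferreira (2019) in terms of a working vector $\mathbf x$ that is overwritten in place. The starting vector $\boldsymbol\phi_0\in\mathbb R^n$ may be fixed or random, and need not sum to zero. The $z_{ti}$ are independent $N(0,1)$ variables, independent of $\boldsymbol\phi_0$.

**Algorithm 3.1.** *Set $\mathbf x=\boldsymbol\phi_0$. For $t=1,2,\dots$, perform the following steps.*

1. *For $i=1,\dots,n$ in turn, replace $x_i$ with $h_i^{-1}\sum_{j\ne i}g_{ij}x_j+(\tau h_i)^{-1/2}z_{ti}$.*
2. *Replace $\mathbf x$ with $\mathbf P\mathbf x$, and record $\boldsymbol\phi_t=\mathbf x$.*

We track the centered vector $\mathbf y=\mathbf P\mathbf x$ throughout the algorithm, including in the middle of a sweep. Step 2 leaves $\mathbf y$ unchanged, and $\mathbf y=\boldsymbol\phi_t$ at the end of sweep $t$.

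To describe Step 1, let $\mathbf e_i$ be the $i$th column of $\mathbf I$ and put $\mathbf u_i=(\tau h_i)^{-1/2}\mathbf P\mathbf e_i$. These vectors span $W$, and $\mathbf P\mathbf H\mathbf P=\mathbf H$ gives

$$
\|\mathbf u_i\|=1,\qquad \langle\mathbf u_i,\mathbf y\rangle=(\tau/h_i)^{1/2}(\mathbf H\mathbf x)_i .
$$

The update of subregion $i$ adds $\{(\tau h_i)^{-1/2}z_{ti}-h_i^{-1}(\mathbf H\mathbf x)_i\}\mathbf e_i$ to $\mathbf x$. Multiplying by $\mathbf P$, we see that its effect on $\mathbf y$ is

$$
\mathbf y\ \longmapsto\ \mathbf y-\langle\mathbf u_i,\mathbf y\rangle\mathbf u_i+z_{ti}\mathbf u_i. \tag{3}
$$

That is, *the update replaces the coordinate of $\mathbf y$ along the unit vector $\mathbf u_i$ with $z_{ti}$.*

## 4 Limiting distribution

**Theorem 4.1 (Ferreira, 2019).** *Under the assumptions of Section 2, for every starting vector $\boldsymbol\phi_0$, the output $\boldsymbol\phi_t$ of Algorithm 3.1 converges in distribution to $N(\mathbf 0,\tau^{-1}\mathbf H^+)$ as $t\to\infty$.*

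**Proof.** Draw $\boldsymbol\psi_0\sim N(\mathbf 0,\tau^{-1}\mathbf H^+)$ independently of everything else. Let $\boldsymbol\psi_t$ be the output of the algorithm started at $\boldsymbol\psi_0$ and driven by the same variables $z_{ti}$ as $\boldsymbol\phi_t$.

First, we show that every $\boldsymbol\psi_t$ has the same distribution as $\boldsymbol\psi_0$. Since $\mathbf H^+\mathbf 1=\mathbf 0$, the vector $\boldsymbol\psi_0$ lies in $W$. For $\mathbf a,\mathbf b\in W$,

$$
\operatorname{Cov}\big(\langle\mathbf a,\boldsymbol\psi_0\rangle,\langle\mathbf b,\boldsymbol\psi_0\rangle\big)=\tau\,\mathbf a'\mathbf H\mathbf H^+\mathbf H\mathbf b=\langle\mathbf a,\mathbf b\rangle .
$$

Thus its coordinates in any orthonormal basis of $W$ are independent $N(0,1)$ variables. In such a basis containing $\mathbf u_i$, update (3) replaces one coordinate with an independent $N(0,1)$ variable and keeps the others. Hence every update preserves the distribution.

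Next, we show that $\boldsymbol\phi_t-\boldsymbol\psi_t\to\mathbf 0$. The noise in (3) cancels in the difference of the two runs, so

$$
\boldsymbol\phi_t-\boldsymbol\psi_t=\mathbf T^t(\mathbf P\boldsymbol\phi_0-\boldsymbol\psi_0),\qquad t\ge1,
$$

where $\mathbf T=\mathbf R_n\cdots\mathbf R_1$ and $\mathbf R_i\mathbf d=\mathbf d-\langle\mathbf u_i,\mathbf d\rangle\mathbf u_i$ is an orthogonal projection in $W$. Given a nonzero $\mathbf d\in W$, let $i$ be the first index with $\langle\mathbf u_i,\mathbf d\rangle\ne0$. There is one because $\mathbf u_1,\dots,\mathbf u_n$ span $W$. The projections before $\mathbf R_i$ fix $\mathbf d$, the projection $\mathbf R_i$ strictly shortens it, and the later ones cannot lengthen the result. Hence $\|\mathbf T\mathbf d\|<\|\mathbf d\|$. Because the unit sphere of $W$ is compact, $\rho=\max_{\|\mathbf d\|=1}\|\mathbf T\mathbf d\|<1$, and therefore

$$
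\|\boldsymbol\phi_t-\boldsymbol\psi_t\|\le\rho^t\,\|\mathbf P\boldsymbol\phi_0-\boldsymbol\psi_0\|\longrightarrow0. \tag{4}
$$

Since $\boldsymbol\psi_t\sim N(\mathbf 0,\tau^{-1}\mathbf H^+)$ for every $t$, the result follows from Slutsky's lemma. $\square$

## 5 Discussion

Ferreira (2019) points to an apparent contradiction in the algorithm: it draws from conditional distributions that ignore the sum-zero constraint, yet it converges to the constrained distribution. Equation (3) explains why. For the centered vector, each update is an exact Gibbs step for the constrained distribution, taken along the direction $\mathbf P\mathbf e_i$ in place of $\mathbf e_i$.

The proof also supplies the eigenvalue bound used in the original argument. The autoregression matrix $\mathbf A$ there represents a sweep with the noise set to zero, so $\mathbf A=\mathbf T\mathbf P$ and $\mathbf A^t=\mathbf T^t\mathbf P$ for $t\ge1$. Its eigenvalues therefore have modulus at most $\rho<1$.

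The convergence holds in total variation as well. For fixed $\boldsymbol\phi_0$, each $\boldsymbol\phi_t$ is Gaussian, so Theorem 4.1 forces its mean and covariance to converge. The limit is nondegenerate on $W$, so the densities on $W$ eventually exist and converge pointwise, and Scheffé's lemma applies. A random $\boldsymbol\phi_0$ is handled by conditioning and dominated convergence.

Finally, the graph was needed only to show that $h_i>0$ and that Equation (2) defines an inner product on $W$. The same proof applies to any symmetric positive semidefinite $\mathbf H$ with positive diagonal. One takes $h_i=H_{ii}$ and $g_{ij}=-H_{ij}$, lets $W$ be the range of $\mathbf H$, and lets $\mathbf P$ be the Euclidean orthogonal projection onto $W$. This covers, for example, disconnected graphs without isolated subregions, provided that each component is centered separately. Like the original theorem, these statements concern the sampler for the prior with $\tau$ fixed, and not samplers that also involve a likelihood.
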